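\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\G}{\mathcal{G}_n}
\newcommand{\IG}{\mathbf{1}_{\mathcal{G}_n}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Consistency for $L_2$-penalty Model Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ridge-Mallows and Ridge-jackknife model averaging combine $M$ least squares fits on $K$ covariates with unrestricted weights. Zhu and Zou proved, by way of algorithmic stability, that both methods asymptotically minimize the mean squared prediction error, with rate $n^{-1/2}K^{7/2}M^{7/2}$. This paper gives a direct proof. The residual of the largest model is orthogonal to every candidate fit, so the normal equations keep both weight vectors close to $(0,\ldots,0,1)'$. Consistency then follows from the variance of a sample mean. The argument takes about one page, needs only a part of the original assumptions, and improves the rate to $n^{-1}K^2M$. The accompanying theorems on stability and on asymptotic empirical risk minimization follow from the same two lemmas.
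\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec1}

When several regression models are plausible for one data set, their fits can be averaged, and the quality of the resulting prediction depends on the weights. \cite{Hansen2007} chose the weights by a Mallows criterion, and \cite{HR2012} chose them by leave-one-out cross-validation. Both methods keep the weights in a simplex. \cite{GR1984} considered unrestricted weights for combining forecasts, and \cite{ZVWZ2025} compared the effects of different weight constraints. \cite{ZZ2023} removed the constraint from the Mallows and jackknife criteria and added a ridge penalty \citep{HK1970}. The resulting methods are Ridge-Mallows model averaging (RMMA) and Ridge-jackknife model averaging (RJMA). Their main result, Theorem 3.4 of that paper, states that both methods are consistent: the expected gap between their prediction risk and the smallest risk over all weight vectors tends to zero at an explicit rate.

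The proof of \cite{ZZ2023} draws on learning theory. \cite{BE2002} derived generalization bounds from stability, and \cite{SSSS2010} related stability and asymptotic empirical risk minimization (AERM) to consistency. Zhu and Zou adapted these relations to a hypothesis space that depends on the sample. They then bounded the effect of deleting observations on the candidate estimators, on three objective functions, and on the minimizers of these functions. In all, their consistency theorem rests on five theorems and five lemmas. We know of no proof by another route. Our statements and comparisons refer to the 2023 version. The abstract of the journal version \citep{ZZ2024} describes the same approach, but we have not compared our results with its full text.

The purpose of this paper is to prove the theorem without stability. In the setting of \cite{ZZ2023}, the last candidate model contains all the covariates. Unpenalized least squares therefore gives this model weight one and the others weight zero. We show that the Mallows term, the jackknife correction and the ridge penalty move the weights only slightly from that point. It remains to bound the risk of a single least squares estimator. The complete proof consists of Lemmas \ref{lem1} and \ref{lem2} and the few lines proving Theorem \ref{thm:cons}. It treats RMMA and RJMA together, never compares weights computed from different samples, and does not need to analyze the risk-minimizing weights.

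The ingredients are familiar. That least squares weighting selects the largest model is a standard motivation for stacking \citep[Section 8.8]{HTF2009}. Controlling the jackknife correction by the largest leverage is the device of \cite{HR2012} and \cite{ZWZ2013}. For simplex weights, \cite{ZL2019} proved the related fact that the Mallows and jackknife weights of underfitted models vanish asymptotically. Lemma \ref{lem2} is an elementary form of the usual analysis of least squares with random design; see, for example, \cite{HKZ2014}. Our contribution is to combine these ideas into a proof that replaces the stability analysis. No external result is needed.

Section \ref{sec2} recalls the definitions. Section \ref{sec3} describes the two methods and states the assumptions and theorems. Section \ref{sec4} contains some closing comments, and the Appendix contains all the proofs.

\section{Consistency and Stability of Weight Selection}
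\label{sec2}

\subsection{Risk and Empirical Risk}

Let $S=\{z_i=(y_i,x_i')',\ i=1,\ldots,n\}$ consist of independent observations from a distribution $\mathcal D$, and let $z^*=(y^*,x^{*\prime})'$ be a further independent observation. From $S$ we fit $M$ candidate predictors $\hat h_1,\ldots,\hat h_M$. For $w\in R^M$, put $\hat h(x,w)=\sum_{m=1}^M w_m\hat h_m(x)$ and
$$
F(w,S)=E_{z^*}[y^*-\hat h(x^*,w)]^2,\qquad
\hat F(w,S)=\frac1n\sum_{i=1}^n[y_i-\hat h(x_i,w)]^2 .
$$
A weight selection rule assigns a vector $w_S\in R^M$ to each sample.

\subsection{Related Concepts}

The following definitions are those of \cite{ZZ2023}, for squared loss and the weight space $R^M$. A rate $\epsilon_n$ is a sequence of constants tending to zero.

\begin{definition}[Consistency]
A rule is consistent with rate $\epsilon_n$ if
$$E_S\Big[F(w_S,S)-\inf_{v\in R^M}F(v,S)\Big]=O(\epsilon_n).$$
\end{definition}

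Let $S^{-i}$ be $S$ without $z_i$, and let $S^i$ be $S$ with $z_i$ replaced by an independent copy. Write $\ell(z;T)$ for the squared prediction error at $z$ when both the candidates and the weights are computed from the sample $T$.

\begin{definition}[Stability]
\label{def:stab}
A rule is PLoo, FLoo or Ro stable with rate $\epsilon_n$ if the average over $i=1,\ldots,n$ of
$$
E[\ell(z^*;S)-\ell(z^*;S^{-i})],\quad
E[\ell(z_i;S)-\ell(z_i;S^{-i})]\quad\text{or}\quad
E[\ell(z_i;S)-\ell(z_i;S^{i})],
$$
respectively, is $O(\epsilon_n)$.
\end{definition}

\begin{definition}[AERM and Generalization]
A rule is an AERM with rate $\epsilon_n$ if $E_S[\hat F(w_S,S)-\inf_{v\in R^M}\hat F(v,S)]=O(\epsilon_n)$. It generalizes with rate $\epsilon_n$ if $E_S[\hat F(w_S,S)-F(w_S,S)]=O(\epsilon_n)$.
\end{definition}

\section{Ridge-Mallows and Ridge-jackknife Model Averaging}
\label{sec3}

\subsection{Candidate Models and Estimators}

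Let $x_i\in R^K$, $X=(x_1,\ldots,x_n)'$ and $y=(y_1,\ldots,y_n)'$. The $m$-th model has design matrix $X_m=X\pi_m$, where the $K\times k_m$ matrix $\pi_m$ selects $k_m$ columns. As in \citet[Section 3.1]{ZZ2023}, the $M$-th model uses all $K$ covariates, so $\pi_M=I_K$. The models need not be nested or correctly specified, and $K$ and $M$ may grow with $n$. Put
$$
\hat\theta_m=(X_m'X_m)^{-1}X_m'y,\qquad
P_m=X_m(X_m'X_m)^{-1}X_m',\qquad r_m=y-P_my .
$$
The averaged predictor is $\hat h(x,w)=x'\hat\theta(w)$, where $\hat\theta(w)=\sum_{m=1}^Mw_m\pi_m\hat\theta_m$. Let
$$
\hat\gamma=(x^{*\prime}\pi_1\hat\theta_1,\ldots,x^{*\prime}\pi_M\hat\theta_M),\qquad
\Gamma=E_{z^*}(\hat\gamma'\hat\gamma),
$$
so that $E_{z^*}[x^{*\prime}\hat\theta(w)]^2=w'\Gamma w$. Throughout, $\|\cdot\|$ is the Euclidean norm and $\iota=(0,\ldots,0,1)'\in R^M$.

\subsection{Weight Selection Criteria}

Let $h_{ii}^m$ be the $i$-th diagonal entry of $P_m$, let $D_m=\mathrm{diag}[(1-h_{ii}^m)^{-1}]$, and put
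$$
\hat\Omega=(y-r_1,\ldots,y-r_M),\qquad
\bar\Omega=(y-D_1r_1,\ldots,y-D_Mr_M).
$$
Then $\hat F(w,S)=n^{-1}\|y-\hat\Omega w\|^2$. The RMMA weights $\hat w$ and the RJMA weights $\bar w$ minimize over $R^M$ the criteria
\begin{align*}
C(w,S)&=\|y-\hat\Omega w\|^2+2\sigma^2w'\kappa+\lambda_nw'w,\\
J(w,S)&=\|y-\bar\Omega w\|^2+\lambda_nw'w,
\end{align*}
respectively. Here $\kappa=(k_1,\ldots,k_M)'$, $\lambda_n\ge0$ is the tuning parameter, and $\sigma^2$ is a constant, which is the error variance in the homoskedastic case. We write $\hat w^*$ for the minimizer of $F(w,S)$.

\subsection{Stability and Consistency}

We use the following parts of Assumptions 1--4 of \cite{ZZ2023}, keeping their names for the constants.

\begin{assumption}
\label{a1}
$\lambda_{\min}(n^{-1}X'X)\ge C_1>0$.
\end{assumption}

\begin{assumption}
\label{a2}
$E(y^{*2})\le C_3$, $n^{-1}y'y\le C_3$, and $\|x^*\|^2\le C_4^2K$ almost surely.
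\end{assumption}

\begin{assumption}
\label{a3}
The smallest eigenvalues of $n^{-1}\hat\Omega'\hat\Omega$, $n^{-1}\bar\Omega'\bar\Omega$ and $\Gamma$ are at least $C_5>0$, and $\lambda_{\max}(\Gamma)\le C_6M$.
\end{assumption}

\begin{assumption}
\label{a4}
$\lambda_n=O(M\log n)$.
\end{assumption}

The original assumptions also include three further upper bounds on eigenvalues, a bound on $\lambda_n-\lambda_{n-1}$, and the stronger condition $\|x^*\|\le C_4$. We need none of these.

Some of the inequalities above involve the sample. We require them only on an event $\G$, namely the event that the estimators are defined, that these inequalities hold, and that $\max_i\|x_i\|^2\le C_4^2K$. The setting of \cite{ZZ2023} is the case $P(\G)=1$. If $\G$ is empty there is nothing to prove. Otherwise $X$ has rank $K$ on $\G$, and the $M$ columns of $\hat\Omega$ are linearly independent vectors in its column space, so
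\begin{equation}
\label{eq:dim}
M\le K\le n .
\end{equation}

There is a reason to allow $P(\G)<1$. Suppose that $K\ge2$, and take a point $x_0$ in the support of $x^*$ and a unit vector $v\perp x_0$. With positive probability, $\|x_i-x_0\|^2<C_1$ for all $i$, and then $n^{-1}\|Xv\|^2<C_1$. Hence Assumption \ref{a1} cannot hold almost surely for a given $n$. Our proofs make no use of this fact, and our bounds hold whatever the value of $P(\G)$.

For example, fix the models and $\mathcal D$, with $x^*$ bounded, $E(y^{*2})<\infty$ and $E(x^*x^{*\prime})$ nonsingular. Suppose that the $M$ population least squares predictors are linearly independent. By the law of large numbers, the leverages tend to zero uniformly, and the three matrices in Assumption \ref{a3} converge to the Gram matrix of these predictors. Thus $P(\G)\to1$ for suitable constants.

To state the results, define
$$
\epsilon_n=\frac{K^2M}{n},\qquad
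\eta_n=\frac{M^2(K^2+M\log^2n)}{n^2}.
$$
By \eqref{eq:dim} and $\log^2n\le n$, we have $\eta_n\le2\epsilon_n$. The bounds below hold whether or not these sequences tend to zero. The first concerns the empirical risk.

\begin{thm}
\label{thm:aerm}
Under Assumptions \ref{a1}--\ref{a4}, for $w\in\{\hat w,\bar w\}$ we have
$$\hat F(w,S)-\inf_{v\in R^M}\hat F(v,S)=O(\eta_n)$$
uniformly on $\G$. In particular, if $P(\G)=1$, then RMMA and RJMA are AERM with rate $\eta_n$.
\end{thm}

Since $\eta_n=O(n^{-1}KM^2\log n)$ by \eqref{eq:dim}, this contains Theorem 3.2 of \cite{ZZ2023}.

For the next result, let $\theta^*$ be a minimizer of $R(\theta)=E(y^*-x^{*\prime}\theta)^2$ over $R^K$. It exists because it is given by the projection of $y^*$ onto a finite-dimensional subspace of $L^2$. Put $R^*=R(\theta^*)$ and $u=y-X\theta^*$.

\begin{thm}
\label{thm:stab}
Under Assumptions \ref{a1}--\ref{a4}, for $w\in\{\hat w,\bar w,\hat w^*\}$ we have
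$$
E_S\Big[\Big(|F(w,S)-R^*|+\big|\hat F(w,S)-n^{-1}\|u\|^2\big|\Big)\IG\Big]=O(\epsilon_n).
$$
In particular, if the assumptions hold almost surely for $S$ and $S^{-n}$, then the three rules are PLoo, FLoo and Ro stable and generalize, all with rate $\epsilon_n$.
\end{thm}

Since $\epsilon_n\le n^{-1/2}K^{7/2}M^{5/2}$, this contains Theorem 3.3 of \cite{ZZ2023}, where the assumptions are likewise applied to $S^{-n}$. We now state the main theorem. Its proof uses neither of the preceding two.

\begin{thm}
\label{thm:cons}
Under Assumptions \ref{a1}--\ref{a4}, for $w\in\{\hat w,\bar w\}$ we have
$$
E_S\Big[\Big(F(w,S)-\inf_{v\in R^M}F(v,S)\Big)\IG\Big]
=O\Big(\frac{K^2}{n}+\eta_n\Big)=O\Big(\frac{K^2M}{n}\Big).
$$
In particular, if $P(\G)=1$, then RMMA and RJMA are consistent with rate $n^{-1}K^2M$.
\end{thm}

Theorem 3.4 of \cite{ZZ2023} asserts consistency with rate $n^{-1/2}K^{7/2}M^{7/2}(1+n^{-2}K^2)$ for RMMA and with rate $n^{-1/2}K^{7/2}M^{7/2}$ for RJMA. Our rate is bounded by each of these, and also by its square, so their theorem follows in full. If we know only that $P(\G)\to1$, Markov's inequality shows that the excess risk is $O_p(n^{-1}K^2M)$.

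\subsection{Weights Based on Cross Validation}

For practical use, \citet[Algorithm 1]{ZZ2023} take a convex combination of the weight vectors obtained from several values $\lambda_n\in[0,M\log n]$, with coefficients found by cross-validation. Their consistency theorem does not cover this estimator, but the proof of Theorem \ref{thm:cons} does. On $\G$, Lemma \ref{lem1} places all these vectors in one ball about $\iota$ of radius $O\{(K\sqrt M+M\log n)/n\}$. The ball is convex, so \eqref{eq:close} holds for any convex combination, however it depends on the data. The rest of the proof is unchanged.

\section{Concluding Remarks}
\label{sec4}

We have derived the consistency of RMMA and RJMA from their normal equations and one variance calculation, and have obtained their stability from the same estimates. The proof also explains the theorem. Under its assumptions, both methods are small perturbations of least squares in the largest model. That estimator is itself consistent in the same sense, as Lemma \ref{lem2} shows with $w=\iota$. Consistency therefore does not by itself account for the finite sample gains reported by \cite{ZZ2023}.

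Our argument relies on two features of the original setting: one candidate contains all the covariates, and the candidate fits are far from collinear, which forces $M\le K$. A theory that explains the gains from the penalty would presumably have to treat nearly collinear candidates, for which the weights need not be close to $\iota$.

\appendix

\section{Lemmas and Proofs}

The letter $c$ denotes constants that depend only on $C_1,C_3,\ldots,C_6$ and $\sigma^2$.

\begin{lemma}
\label{lem1}
Under Assumptions \ref{a1}--\ref{a3}, on $\G$ we have, for every $\lambda_n\ge0$ and $w\in\{\hat w,\bar w\}$,
$$\|w-\iota\|\le c\,\frac{K\sqrt M+\lambda_n}{n}.$$
\end{lemma}

\begin{proof}
Let $(A,b)=(\hat\Omega,\sigma^2\kappa)$ for RMMA and $(A,b)=(\bar\Omega,0)$ for RJMA. The normal equations $(A'A+\lambda_nI)w=A'y-b$ can be written as
$$
(A'A+\lambda_nI)(w-\iota)=g-\lambda_n\iota,\qquad g=A'(y-A\iota)-b .
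$$
Hence $\|w-\iota\|\le(\|g\|+\lambda_n)/(C_5n)$, and it suffices to show that $|g_m|\le cK$ for each $m$. The fit $y-r_m=P_my$ lies in the column space of $X$, so
\begin{equation}
\label{eq:orth}
(y-r_m)'r_M=0 .
\end{equation}
For RMMA this gives $|g_m|=\sigma^2k_m\le\sigma^2K$.

For RJMA, put $h=C_4^2K/(C_1n)$. Since $P_M-P_m$ is a projection, $0\le h_{ii}^m\le h_{ii}^M=x_i'(X'X)^{-1}x_i\le h$. Suppose that $h\le1/2$. Then the diagonal entries of $D_M-I$ lie in $[0,2h]$, and those of $D_mD_M-I$ lie in $[0,6h]$. Subtracting \eqref{eq:orth} from $g_m=(y-D_mr_m)'D_Mr_M$ and using $\|r_m\|\le\|y\|$, we get
$$
|g_m|=\big|y'(D_M-I)r_M-r_m'(D_mD_M-I)r_M\big|\le8h\|y\|^2\le cK .
$$
If instead $h>1/2$, then $K/n>C_1/(2C_4^2)$, and the lemma only requires $\|\bar w\|\le c$. Multiplying the normal equations by $\bar w'$ gives $\|\bar\Omega\bar w\|^2\le y'\bar\Omega\bar w$, and so $C_5n\|\bar w\|^2\le\|\bar\Omega\bar w\|^2\le\|y\|^2\le C_3n$.
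\end{proof}

Together with Assumption \ref{a4}, Lemma \ref{lem1} gives, uniformly on $\G$,
\begin{equation}
\label{eq:close}
M\|w-\iota\|^2=O(\eta_n),\qquad w\in\{\hat w,\bar w\}.
\end{equation}

\begin{lemma}
\label{lem2}
Let $\xi=n^{-1}X'u$. Under Assumptions \ref{a1}--\ref{a3}, we have $E_S\|\xi\|^2\le cK/n$, and on $\G$, for every $w\in R^M$,
$$
0\le F(w,S)-R^*\le 2C_6M\|w-\iota\|^2+cK\|\xi\|^2 .
$$
\end{lemma}

\begin{proof}
Because $\theta^*$ minimizes $R$, we have $E(x_iu_i)=0$ and $E(u_i^2)=R^*\le R(0)\le C_3$. Thus $\xi$ is a mean of independent centered vectors, and
$$E_S\|\xi\|^2=n^{-1}E(\|x_1\|^2u_1^2)\le C_3C_4^2K/n .$$
The same orthogonality gives $F(w,S)-R^*=E_{z^*}[x^{*\prime}(\hat\theta(w)-\theta^*)]^2\ge0$. Since $\hat\theta(\iota)=\hat\theta_M$,
$$
\hat\theta(w)-\theta^*=\hat\theta(w-\iota)+(n^{-1}X'X)^{-1}\xi .
$$
By $(s+t)^2\le2s^2+2t^2$ and Assumptions \ref{a1} and \ref{a2},
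$$
F(w,S)-R^*\le2(w-\iota)'\Gamma(w-\iota)+2C_4^2KC_1^{-2}\|\xi\|^2 .
$$
Finally, $\lambda_{\max}(\Gamma)\le C_6M$ by Assumption \ref{a3}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:aerm}}]
By \eqref{eq:orth}, $\hat F(w,S)=\hat F(\iota,S)+n^{-1}\|\hat\Omega(w-\iota)\|^2$ for every $w\in R^M$. On $\G$, each column of $\hat\Omega$ has squared norm at most $C_3n$, so
\begin{equation}
\label{eq:emp}
0\le\hat F(w,S)-\hat F(\iota,S)\le C_3M\|w-\iota\|^2 .
\end{equation}
Thus $\iota$ minimizes $\hat F(\cdot,S)$, and \eqref{eq:close} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
The function $F(\cdot,S)$ is quadratic with Hessian $2\Gamma$. On $\G$, Lemma \ref{lem2} therefore gives
$$
C_5\|\hat w^*-\iota\|^2\le F(\iota,S)-F(\hat w^*,S)\le F(\iota,S)-R^*\le cK\|\xi\|^2 .
$$
With \eqref{eq:close}, this shows that $E_S[M\|w-\iota\|^2\IG]=O(\epsilon_n)$ for all three rules. The bound for $F$ now follows from Lemma \ref{lem2}. Next, $r_M=(I-P_M)u$, so
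$$\hat F(\iota,S)=n^{-1}\|u\|^2-\xi'(n^{-1}X'X)^{-1}\xi .$$
By \eqref{eq:emp}, on $\G$,
$$
\big|\hat F(w,S)-n^{-1}\|u\|^2\big|\le C_3M\|w-\iota\|^2+C_1^{-1}\|\xi\|^2 ,
$$
which gives the bound for $\hat F$.

For the last assertion, let $a=E_SF(w_S,S)$, $\hat a=E_S\hat F(w_S,S)$ and $a^-=E\,\ell(z^*;S^{-n})$. Since $E(n^{-1}\|u\|^2)=R^*$, the bound just proved, applied to $S$ and to $S^{-n}$, shows that each of these numbers equals $R^*+O(\epsilon_n)$. The observation $z_i$ is independent of $S^{-i}$ and of $S^i$, so the three averages in Definition \ref{def:stab} equal $a-a^-$, $\hat a-a^-$ and $\hat a-a$. The last is also the quantity in the definition of generalization. All three are $O(\epsilon_n)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cons}}]
On $\G$, Lemma \ref{lem2} gives $\inf_vF(v,S)\ge R^*$, and hence
$$
0\le F(w,S)-\inf_{v\in R^M}F(v,S)\le2C_6M\|w-\iota\|^2+cK\|\xi\|^2 .
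$$
For $w\in\{\hat w,\bar w\}$, the first term on the right is $O(\eta_n)$ by \eqref{eq:close}. The second has expectation $O(K^2/n)$ by Lemma \ref{lem2}. Both are $O(K^2M/n)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bousquet and Elisseeff(2002)]{BE2002}
Bousquet, O., Elisseeff, A., 2002. Stability and generalization. Journal of Machine Learning Research 2, 499--526.

\bibitem[Granger and Ramanathan(1984)]{GR1984}
Granger, C.W.J., Ramanathan, R., 1984. Improved methods of combining forecasts. Journal of Forecasting 3, 197--204.

\bibitem[Hansen(2007)]{Hansen2007}
Hansen, B.E., 2007. Least squares model averaging. Econometrica 75, 1175--1189.

\bibitem[Hansen and Racine(2012)]{HR2012}
Hansen, B.E., Racine, J.S., 2012. Jackknife model averaging. Journal of Econometrics 167, 38--46.

\bibitem[Hastie et~al.(2009)]{HTF2009}
Hastie, T., Tibshirani, R., Friedman, J., 2009. The Elements of Statistical Learning, 2nd ed. Springer, New York.

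\bibitem[Hoerl and Kennard(1970)]{HK1970}
Hoerl, A.E., Kennard, R.W., 1970. Ridge regression: biased estimation for nonorthogonal problems. Technometrics 12, 55--67.

\bibitem[Hsu et~al.(2014)]{HKZ2014}
Hsu, D., Kakade, S.M., Zhang, T., 2014. Random design analysis of ridge regression. Foundations of Computational Mathematics 14, 569--600.

\bibitem[Shalev-Shwartz et~al.(2010)]{SSSS2010}
Shalev-Shwartz, S., Shamir, O., Srebro, N., Sridharan, K., 2010. Learnability, stability and uniform convergence. Journal of Machine Learning Research 11, 2635--2670.

\bibitem[Zhang and Liu(2019)]{ZL2019}
Zhang, X., Liu, C.-A., 2019. Inference after model averaging in linear regression models. Econometric Theory 35, 816--841.

\bibitem[Zhang et~al.(2013)]{ZWZ2013}
Zhang, X., Wan, A.T.K., Zou, G., 2013. Model averaging by jackknife criterion in models with dependent data. Journal of Econometrics 174, 82--94.

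\bibitem[Zhu and Zou(2023)]{ZZ2023}
Zhu, H., Zou, G., 2023. Stability and $L_2$-penalty in model averaging. arXiv:2311.13827.

\bibitem[Zhu and Zou(2024)]{ZZ2024}
Zhu, H., Zou, G., 2024. Stability and $L_2$-penalty in model averaging. Journal of Machine Learning Research 25(322), 1--59.

\bibitem[Zou et~al.(2025)]{ZVWZ2025}
Zou, J., Vasnev, A., Wang, W., Zhang, X., 2025. A theoretical comparison of weight constraints in forecast combination and model averaging. arXiv:2510.26456.

\end{thebibliography}

\end{document}
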